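# Brunovsky Transformations of Staircase Systems from a Single Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Jones parametrized a family of Brunovsky transformations for controllable linear systems in staircase form with full column rank input matrix. Their proof combines a two-way rank induction with Gilbert's decoupling theorem. We replace both by one recursion. After a row permutation, the state transformation is block triangular, and each diagonal block is obtained from the next by one matrix product. The determinants of the state transformation and of the decoupling matrix can then be read off. We also show that the family contains every Brunovsky transformation of such a system exactly once, which confirms their conjecture.

## 1. Introduction

Under feedback and changes of coordinates, a controllable linear system splits into independent chains of integrators (Brunovský, 1970). This normal form is the target of feedback linearization (Isidori, 1995), and it lowers the cost of the Riccati recursion in model predictive control (Yang et al., 2025). Many transformations lead to it, and they can differ greatly in conditioning. To choose among them, Yang and Jones (2025) start from a system in staircase form with full column rank input matrix. They parametrize the observation matrices that make it decouplable with decoupling indices equal to its controllability indices (their Theorem 2). They show that each such matrix yields a Brunovsky transformation (their Theorem 4), and they ask whether all Brunovsky transformations arise in this way (their Conjecture 5).

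In this paper, we give a shorter proof of both theorems under the same hypotheses. The difficulty in each is an invertibility statement, for the decoupling matrix in the first and for the state transformation in the second. We show that one recursion computes both determinants. It needs only block multiplication and the determinants of products and of block triangular matrices. Neither a decoupling theorem nor the existence of the Brunovsky form is assumed. The remaining step is reversible, so it proves the conjecture as well.

*Notation:* Matrices are real. We write $\operatorname{col}$ for vertical stacking, $\operatorname{blkdiag}$ for a block diagonal matrix, $*$ for unspecified entries, and $[m]=\{1,\dots,m\}$. A block may have no rows or no columns.

## 2. Roadmap

0. Section 3 gives the definitions and reviews earlier arguments.
1. Section 4.1 computes the two determinants and deduces the parametrization of observation matrices.
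2. Section 4.2 puts these matrices in bijection with the Brunovsky transformations.
3. Section 5 illustrates the recursion on a system with four states.

## 3. Preliminaries

Consider a controllable system $x^+=Ax+Bu$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $\operatorname{rank}B=m$.

### 3.1 Staircase Form and Controllability Indices

An orthogonal change of state brings the system to staircase form (Van Dooren, 1979). As in the theorems of Yang and Jones, we assume that the pair is given in this form:

$$
A=\begin{bmatrix} *&*&\cdots&*\\ E_2&*&\cdots&*\\ &\ddots&\ddots&\vdots\\ 0&&E_\mu&*\end{bmatrix},\qquad
B=\begin{bmatrix}E_1\\0\\ \vdots\\0\end{bmatrix}. \tag{1}
$$

The diagonal blocks of $A$ have sizes $m=\omega_1\ge\dots\ge\omega_\mu\ge1$. With $\omega_0=m$, each $E_k\in\mathbb R^{\omega_k\times\omega_{k-1}}$ has full row rank. In particular, $E_1$ is invertible. We set $\omega_{\mu+1}=0$ and let $E_{\mu+1}$ have no rows.

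The controllability indices $\mu=\mu_1\ge\dots\ge\mu_m$ form the conjugate partition of $n$:

$$
\mu_i\ge k\iff i\le\omega_k. \tag{2}
$$

Exactly $\epsilon_k=\omega_k-\omega_{k+1}$ of them equal $k$.

Split the $n$ columns of a matrix $X$ into blocks of widths $\omega_1,\dots,\omega_\mu$. We say that $X$ *starts with $L$ at block $k$* if its first $k-1$ blocks vanish and its $k$th block is $L$, which may be zero. For such an $X$, multiplying out (1) gives

$$
\begin{aligned}
k=1:&\quad XB=LE_1,\\
k\ge2:&\quad XB=0,\ \text{ and } XA \text{ starts with } LE_k \text{ at block } k-1.
\end{aligned} \tag{3}
$$

### 3.2 The Brunovsky Form

Let $A_b=\operatorname{blkdiag}(A_i^b)_{i=1}^m$ and $B_b=\operatorname{blkdiag}(B_i^b)_{i=1}^m$. Here $A_i^b\in\mathbb R^{\mu_i\times\mu_i}$ has ones on the superdiagonal and zeros elsewhere, and $B_i^b$ is the last unit vector of $\mathbb R^{\mu_i}$. A *Brunovsky transformation* is a triplet $(T,F,G)$, with $T$ and $G$ invertible, such that

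$$
T(A+BF)T^{-1}=A_b,\qquad TBG=B_b. \tag{4}
$$

### 3.3 Decouplable Systems

Let $C\in\mathbb R^{m\times n}$ have rows $c_1,\dots,c_m$. The *decoupling index* $\alpha_i$ of $c_i$ is the least $k\in[n]$ with $c_iA^{k-1}B\ne0$. The system $(A,B,C)$ is *decouplable* if these indices exist and $\operatorname{col}(c_iA^{\alpha_i-1}B)_{i=1}^m$ is invertible. For any $C$, define

$$
\begin{gathered}
D=\operatorname{col}(c_iA^{\mu_i-1}B)_{i=1}^m,\qquad C^*=\operatorname{col}(c_iA^{\mu_i})_{i=1}^m,\\
W=\operatorname{col}(W_i)_{i=1}^m,\qquad W_i=\operatorname{col}(c_iA^{l})_{l=0}^{\mu_i-1}.
\end{gathered} \tag{5}
$$

We call $W_i$ the $i$th *chain* of the $n\times n$ matrix $W$. The matrices $C$ that make the system decouplable with indices $\mu_1,\dots,\mu_m$ form the set

$$
\mathcal O=\{C\mid \alpha_i=\mu_i\text{ for all }i\in[m],\ \det D\neq0\}.
$$

### 3.4 Earlier Constructions and Proofs

Chains of the form $W_i$ go back to Luenberger (1967). Ford et al. (1984) reach the Brunovsky form through a block triangular form. Amin and Elabdalla (1988) use outputs with $\alpha_i=\mu_i$ to describe deadbeat gains. Beelen and Van Dooren (1988) complete staircase blocks to invertible matrices in order to construct unimodular embeddings.

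The closest work is Yang and Jones (2025), which contains the only earlier proof of this parametrization known to us. That proof has three parts:

- An induction locates the zero blocks of $C$. We keep the underlying observation, in the form (3).
- A rank lemma (their Lemma 3) decides when $D$ is invertible. It is proved by one induction on row spaces in each direction.
- The normal form theorem of Gilbert (1969) is invoked for (4), including the invertibility of $W$. A textbook alternative is a separate argument deriving the independence of the rows of $W$ from that of the rows of $D$ (Isidori, 1995, Ch. 5).

Lemma 2 below replaces the rank lemma and the independence argument together. Its row permutation is the standard passage from Jordan to Weyr ordering, applied to the Brunovsky form by, for example, Baragaña et al. (2025). Its matrices $L_k$ occur implicitly in the rank induction of Yang and Jones. Our simplification is to factor these matrices and to recognize them as the diagonal blocks of the permuted $W$. For the conjecture, we take the first row of each chain as an output, a standard device in feedback linearization (Isidori, 1995, Ch. 5).

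## 4. Main Results

We first describe $\mathcal O$ and then pass to the transformations. The proofs use only Sections 3.1–3.3.

### 4.1 Parametrization of Observation Matrices

Let $C_k$ consist of the $\epsilon_k$ rows $c_i$ with $\mu_i=k$, that is, with $\omega_{k+1}<i\le\omega_k$. Thus $C=\operatorname{col}(C_\mu,\dots,C_1)$.

**Theorem 1** (Yang and Jones, 2025, Theorem 2)**.** *Let $(A,B)$ be in the staircase form (1). Then $C\in\mathcal O$ if and only if the following hold for every $k\in[\mu]$:*

(a) *$C_k=\begin{bmatrix}0&S_k^r&S_k^f\end{bmatrix}$, where $S_k^r\in\mathbb R^{\epsilon_k\times\omega_k}$ occupies block $k$ and $S_k^f$ is arbitrary;*

(b) *the matrix $M_k=\begin{bmatrix}E_{k+1}\\S_k^r\end{bmatrix}\in\mathbb R^{\omega_k\times\omega_k}$ is invertible.*

Here $M_\mu=S^r_\mu$. If $\epsilon_k=0$, then $M_k=E_{k+1}$ is square of full rank, and both conditions hold automatically. The remaining values of $k$ are the distinct controllability indices, and they give exactly conditions (22) and (23) of Yang and Jones.

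The following lemma is the main step for both theorems.

**Lemma 2.** *If $(A,B)$ has the form (1) and $C$ satisfies (a), then*

$$
\det D=\det E_1\prod_{k=1}^{\mu}\det M_k,\qquad
\det W=\pm\prod_{k=1}^{\mu}(\det M_k)^k. \tag{6}
$$

**Proof.** From every chain of length at least $k$, take the $k$th row from the bottom. By (2), these rows form

$$
Z_k=\operatorname{col}(c_iA^{\mu_i-k})_{i=1}^{\omega_k}.
$$

So $Z=\operatorname{col}(Z_k)_{k=1}^\mu$ is a row permutation of $W$, and

$$
Z_\mu=C_\mu,\qquad Z_k=\begin{bmatrix}Z_{k+1}A\\C_k\end{bmatrix}\quad(k<\mu).
$$

By (a), (3) and downward induction, $Z_k$ starts with a square matrix $L_k$ at block $k$, where $L_\mu=M_\mu$ and

$$
L_k=\begin{bmatrix}L_{k+1}E_{k+1}\\S_k^r\end{bmatrix}
=\begin{bmatrix}L_{k+1}&0\\0&I_{\epsilon_k}\end{bmatrix}M_k\quad(k<\mu). \tag{7}
$$

Hence $\det L_k=\prod_{j\ge k}\det M_j$. The first formula follows from $D=Z_1B=L_1E_1$. The second follows because $Z$ is block upper triangular with diagonal blocks $L_1,\dots,L_\mu$. $\blacksquare$

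**Proof of Theorem 1.** If a row $c$ starts with $v$ at block $k$, repeated use of (3) gives

$$
cA^{l}B=0\quad(0\le l<k-1),\qquad cA^{k-1}B=vE_k\cdots E_1. \tag{8}
$$

The last product is nonzero when $v\neq0$, since each $E_j$ has full row rank. So the decoupling index of a nonzero row is the position of its first nonzero block.

If $C\in\mathcal O$, this gives (a), and then (6) and $\det D\ne0$ give (b).

Conversely, (a) and (b) give $\det D\ne0$ by (6). The rows $c_iA^{\mu_i-1}B$ of $D$ are therefore nonzero, while $c_iA^lB=0$ for $l<\mu_i-1$ by (a) and (8). Thus $\alpha_i=\mu_i$ for all $i$, and $C\in\mathcal O$. $\blacksquare$

### 4.2 Parametrization of Brunovsky Transformations

The first assertion below is Theorem 4 of Yang and Jones. The second is their Conjecture 5, with uniqueness added.

**Theorem 3.** *Let $(A,B)$ be in the staircase form (1). For every $C$ satisfying (a) and (b), the matrices (5) define a Brunovsky transformation*

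$$
T=W,\qquad F=-D^{-1}C^*,\qquad G=D^{-1}. \tag{9}
$$

*Every Brunovsky transformation of $(A,B)$ arises from exactly one such $C$.*

**Proof.** For invertible $T$ and $G$, equations (4) are equivalent to

$$
TA=A_bT-B_bG^{-1}F,\qquad TB=B_bG^{-1}.
$$

Label the rows of $T$ consecutively as $t_{i,l}$, with $i\in[m]$ and $l\in[\mu_i]$. Read row by row, these two equations say

$$
t_{i,l}A=t_{i,l+1},\qquad t_{i,l}B=0\qquad(l<\mu_i), \tag{10}
$$

$$
\operatorname{col}(t_{i,\mu_i}A)_{i=1}^m=-G^{-1}F,\qquad \operatorname{col}(t_{i,\mu_i}B)_{i=1}^m=G^{-1}. \tag{11}
$$

Let $C$ satisfy (a) and (b). By Lemma 2, $W$ and $D$ are invertible. The rows $t_{i,l}=c_iA^{l-1}$ of $W$ satisfy (10) by (8), and (11) is the definition of $F$ and $G$ in (9). Hence (4) holds.

Conversely, let $(T,F,G)$ be a Brunovsky transformation. The requirement $T=W$ forces $c_i=t_{i,1}$, which proves uniqueness. With this choice, (10) gives $T=W$ and $c_iA^lB=0$ for $l<\mu_i-1$. Then (11) reads $C^*=-G^{-1}F$ and $D=G^{-1}$, which is (9). Since $D$ is invertible, it has no zero row, so $\alpha_i=\mu_i$. Thus $C\in\mathcal O$, and Theorem 1 gives (a) and (b). $\blacksquare$

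We record four consequences for a pair of the form (1).

1. The rows of each $E_{k+1}$ can be completed to a basis, so (b) can always be met. The argument therefore also proves that the Brunovsky form exists.
2. The entries of $S^r$ and $S^f$ are coordinates on the set of all Brunovsky transformations. Their numbers are $\sum_k\epsilon_k\omega_k$ and $\sum_k\epsilon_k\sum_{j>k}\omega_j$, respectively.
3. The matrices $T$, $G^{-1}$ and $G^{-1}F$ are linear in these coordinates. This is the sense in which the parametrization is linear, since $F$ and $G$ themselves are in general only rational.
4. Replacing $A$ by $A+BK$ preserves every $E_k$, and hence $\mathcal O$. For $C\in\mathcal O$ we have $c_i(A+BK)^l=c_iA^l$ when $l<\mu_i$, so $W$ and $D$ are preserved too. In exact arithmetic, the condition number minimization of Yang and Jones therefore ranges over the pairs $(T,G)$ of all Brunovsky transformations, with or without their preliminary deadbeat gain.

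## 5. Numerical Example

Take $(\omega_1,\omega_2,\omega_3)=(2,1,1)$, so that $(\mu_1,\mu_2)=(3,1)$ and $\epsilon_2=0$. Let

$$
A=\begin{bmatrix}1&0&0&0\\0&0&0&1\\1&1&1&0\\0&0&2&1\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&1\\0&0\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}0&0&0&a\\p&q&r&s\end{bmatrix},
$$

where $C$ is the general matrix satisfying (a). Then $M_3=a$, $M_2=2$ and $M_1=\begin{bmatrix}1&1\\p&q\end{bmatrix}$. The recursion gives

$$
Z=\begin{bmatrix}c_1A^2\\c_2\\c_1A\\c_1\end{bmatrix}
=\left[\begin{array}{cc|c|c}2a&2a&4a&a\\p&q&r&s\\ \hline 0&0&2a&a\\ \hline 0&0&0&a\end{array}\right],\qquad
D=\begin{bmatrix}2a&2a\\p&q\end{bmatrix}.
$$

Thus $\det D=2a(q-p)$ and $\det Z=4a^3(q-p)$, in agreement with (6). By Theorem 3, the Brunovsky transformations of this system correspond one to one to the tuples $(a,p,q,r,s)$ with $a\ne0$ and $p\ne q$.

## 6. Conclusion

For a controllable staircase pair with full column rank input matrix, the recursion (7) decides the invertibility of the decoupling matrix and of the state transformation at once. Both theorems of Yang and Jones follow without their rank lemma or Gilbert's normal form. Reading the Brunovsky equations row by row also shows that their family is complete. These results are algebraic, and we make no claim about rounding errors or about finding a globally best conditioned transformation.

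## Declaration of Generative AI

This paper was written by Claude, an AI model.
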